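\documentclass{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eqdef}{:=}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\sA}{\mathsf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\maxmon}{\mathscr M}
\newcommand{\Selec}{\mathfrak S}
\newcommand{\An}{\overline{A_n}}
\newcommand{\mun}{\hat\mu_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[1]{\langle #1 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
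\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{A Central Limit Theorem \\ for Random Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salim proved that the empirical means of i.i.d.\ random monotone operators over a separable Hilbert space converge to the mean operator, provided that all these means are maximal. He asked whether random monotone operators have a universal distribution.

We show that one more assumption, a finite variance, makes the fluctuations Gaussian. For any nondegenerate Gaussian reference measure, the resolvents satisfy a central limit theorem at almost every point where the variance is finite. If the variance is integrable, they satisfy a central limit theorem and a law of the iterated logarithm in $L^2$. No continuity, differentiability or compactness is assumed.

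We apply the method to convex losses with a square integrable Lipschitz constant. Almost every small random reweighting of the data distribution makes quadratically regularized empirical risk minimizers, and subgradient flows, asymptotically normal. Without reweighting, the subsequential limit laws of the rescaled minimizers, in the sense of finite dimensional marginals, are images of a Gaussian vector under a proximity operator.
\end{abstract}

\section{Introduction}

Random monotone operators~\cite{att79,bh16} give a common description of nonsmooth convex losses, random constraints, saddle point problems and dissipative evolution equations. Salim~\cite{salim} proved a strong law of large numbers for them over a separable Hilbert space $H$. If the mean operator $\cA$ and the empirical means $\An$ are maximal, then the resolvent $J_n$ of $\An$ converges pointwise, almost surely, to the resolvent $J$ of $\cA$. Pischke~\cite{pischke} extended this law to a class of Hadamard spaces and applied it to gradient flows. Salim's note closes by asking whether some distribution plays for these operators the role that the Gaussian plays for real random variables.

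The known central limit theorems for solutions of empirical problems rest on regularity assumptions. For convex losses on $\bR^d$, Haberman~\cite{haberman} and Niemiro~\cite{niemiro} need a nonsingular Hessian of the expected risk; see also~\cite{hp} and, for constraints,~\cite{brunel}. For generalized equations, one assumes a differentiability property of the solution map~\cite{kr} or a smooth active manifold~\cite{ddj}. In infinite dimension, Hable~\cite{hable} treats kernel methods with a twice differentiable loss, which excludes the hinge and quantile losses. Error bounds of order $n^{-1/2}$ are available in Hilbert spaces~\cite{milz}, but they do not identify a limit law. Uniform empirical process estimates are not available in general, since even the uniform law of large numbers fails for convex subdifferentials on $\bR^2$~\cite{tr}.

We answer Salim's question for the fluctuations of empirical means. Under his assumptions and a finite variance, $\sqrt n(J_n-J)$ converges to an explicit Gaussian field. The convergence holds at almost every point with respect to any nondegenerate Gaussian measure $\gamma$. When the variance is $\gamma$-integrable, it also holds in $L^2(\gamma;H)$, whose norm metrizes the topology used in~\cite{salim}. To our knowledge, no central limit theorem was known in this generality.

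The proof starts from the resolvent estimate behind Salim's theorem, and applies it at finitely many deterministic points at distance $O(n^{-1/2})$ from the point of interest. Almost everywhere differentiability of monotone operators goes back to Mignot~\cite{mignot}, and generic or random linear perturbations are used in finite dimension in~\cite{dil,ads}. For finite convex losses on $\bR^d$, at points where $J$ has an invertible derivative, our pointwise statement reduces essentially to~\cite{haberman,niemiro}. In infinite dimension this route is closed: we give a Lipschitz convex loss for which the central limit theorem fails at a point where $J$ is Fr\'echet differentiable.

Section~\ref{sec:background} collects the background. The main results are stated and discussed in Section~\ref{sec:res} and proved in Section~\ref{sec:proof}. Section~\ref{sec:erm} deals with empirical risk minimization, where the point is fixed and the data distribution is generic, and also describes the nongeneric case. Section~\ref{sec:ccl} lists some open questions.

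\section{Background}
\label{sec:background}

Throughout, $H$ is a separable real Hilbert space. Gaussian limits are allowed to be degenerate.

\subsection{Maximal monotone operators}

We refer to~\cite{bc} for this material. A set valued operator $\sA$ over $H$ is monotone if $\ps{y-y',z-z'}\geq0$ whenever $z\in\sA(y)$ and $z'\in\sA(y')$. In that case, $x\in y+\sA(y)$ and $x'\in y'+\sA(y')$ imply
\begin{equation}
\label{eq:firm}
\|y-y'\|^2\leq\ps{y-y',x-x'},\qquad\text{hence}\qquad\|y-y'\|\leq\|x-x'\|.
\end{equation}
The operator is maximal, written $\sA\in\maxmon(H)$, when its resolvent $J_\sA\eqdef(I+\sA)^{-1}$ is defined on all of $H$. Its graph is then closed and its values are convex. The space $\maxmon(H)$ carries the topology of R-convergence, which is pointwise convergence of resolvents.

Let $\Gamma_0(H)$ be the set of proper lower semicontinuous convex functions. For $q\in\Gamma_0(H)$, the resolvent of $\partial q$ is the proximity operator $\prox_q$. By~\eqref{eq:firm}, adding a $c$-Lipschitz convex function to $q$ moves $\prox_q(x)$ by at most $c$. We have $\prox_q=\nabla w$, where $w=(q+\frac12\|\cdot\|^2)^*$. The functions $w$ obtained in this way are exactly the continuous convex functions for which $\frac12\|\cdot\|^2-w$ is convex~\cite{moreau}.

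\subsection{Gaussian reference measures}

We fix an arbitrary Gaussian measure $\gamma$ on $H$ with injective covariance. If $H=\bR^d$, its null sets are the Lebesgue null sets. Every ball has positive measure, and the Cameron--Martin space $H_\gamma$ is dense in $H$. For $h\in H_\gamma$, the translate of $\gamma$ by $th$ is equivalent to $\gamma$ and tends to $\gamma$ in total variation as $t\to0$~\cite[Chap.~2]{bogachev}. A Lipschitz map $T:H\to H$ has a G\^ateaux derivative $DT(x)$, which is a bounded linear operator, at $\gamma$-almost every (a.e.) $x$; see~\cite{phelps} or~\cite[Chap.~6]{bl}.

Let $\bH\eqdef L^2(\gamma;H)$. The distance
\[
d_\gamma(\sA,\sA')\eqdef\|J_\sA-J_{\sA'}\|_\bH
\]
metrizes R-convergence. Indeed, pointwise convergence of $1$-Lipschitz maps implies convergence in $\bH$ by dominated convergence. The converse holds because balls have positive measure. Thus $\maxmon(H)$ is homeomorphic to a subset of the Hilbert space $\bH$, in which we measure fluctuations.

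\subsection{Random monotone operators}

Let $(\Xi,\mathscr G,\mu)$ be a complete probability space such that $L^2(\mu)$ is separable. We write $\|\cdot\|_2$ for the norm of $L^2(\mu;H)$. Unless stated otherwise, $(\xi_k)$ is an i.i.d.\ sequence with law $\mu$. We set
\[
\mu(\varphi)\eqdef\int\varphi\,d\mu,\qquad\mun(\varphi)\eqdef\frac1n\sum_{k=1}^n\varphi(\xi_k).
\]
A random monotone operator is a measurable map $A:\Xi\to\maxmon(H)$. For $p=1,2$, consider the closed set
\[
\Selec^p\eqdef\{(y,\varphi)\in H\times L^p(\mu;H):\ \varphi(s)\in A(s,y)\text{ for a.e. }s\}.
\]
The mean operator $\cA$ is the monotone operator with graph $\{(y,\mu(\varphi)):(y,\varphi)\in\Selec^1\}$. The empirical mean is $\An\eqdef\frac1n\sum_{k=1}^nA(\xi_k)$. The hypothesis of~\cite[Theorem~1]{salim} is the following.
\begin{itemize}
\item[(M)] The operator $\cA$ is maximal, and $\An$ is almost surely (a.s.) maximal for every $n$.
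\end{itemize}
Under (M), $\An$ is measurable~\cite{att79,salim}, and we write $J\eqdef J_\cA$ and $J_n\eqdef J_{\An}$.

\begin{definition}
A \textbf{noise} at $x\in H$ is a function $\eps\in L^1(\mu;H)$ such that $\mu(\eps)=0$ and, for a.e.\ $s$,
\begin{equation}
\label{eq:noise}
x-J(x)+\eps(s)\in A(s,J(x)),\qquad\text{that is,}\qquad J_{A(s)}(x+\eps(s))=J(x).
\end{equation}
The \textbf{variance} $\sigma^2(x)\in[0,\infty]$ is the infimum of $\|\eps\|_2^2$ over all noises at $x$.
\end{definition}

A noise exists at every $x$, by the definition of $\cA$. If $\sigma(x)<\infty$, the square integrable noises form a nonempty closed convex set. We denote by $\eps_x$ its element of smallest norm.

Our main class of examples is the following.
\begin{itemize}
\item[(L)] $A(s)=\partial f(s,\cdot)+\partial R$, where $R\in\Gamma_0(H)$, the function $f(\cdot,y)$ is integrable for every $y$, and $f(s,\cdot)$ is convex and $L(s)$-Lipschitz with $L\in L^2(\mu)$.
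\end{itemize}
Let $F(y)\eqdef\mu(f(\cdot,y))$ and $\overline{f_n}(y)\eqdef\mun(f(\cdot,y))$. Every element of $\partial F(y)$ is the mean of a selection of $\partial f(\cdot,y)$~\cite[Theorem~2.7.2]{clarke}. Therefore (L) implies (M), with $\cA=\partial(F+R)$ and $\An=\partial(\overline{f_n}+R)$, and $\sigma^2(x)\leq\mu(L^2)$ for every $x$.

\section{Main results}
\label{sec:res}

When $\sigma(x)<\infty$ and $J$ is G\^ateaux differentiable at $x$, we set $\psi_x\eqdef-DJ(x)\eps_x$.

\begin{theorem}[Central limit theorem for random monotone operators]
\label{th}
Let $A$ be a random monotone operator satisfying (M).
\begin{enumerate}[(i)]
\item For $\gamma$-a.e.\ $x$ such that $\sigma(x)<\infty$,
\begin{equation}
\label{eq:lin}
n\,\bE\big\|J_n(x)-J(x)-\mun(\psi_x)\big\|^2\underset{n\to\infty}{\longrightarrow}0.
\end{equation}
In particular, $\sqrt n(J_n(x)-J(x))$ converges in law in $H$ to the centered Gaussian vector with covariance $DJ(x)\Cov(\eps_x)DJ(x)^*$. The same conclusions hold at every $x$ where $J$ is G\^ateaux differentiable and $\sigma$ is finite and continuous.
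\item If $\int\sigma^2d\gamma<\infty$, then $\psi:s\mapsto(x\mapsto\psi_x(s))$ belongs to $L^2(\mu;\bH)$, and
\[
\sqrt n\,(J_n-J)\underset{n\to\infty}{\longrightarrow}\mathbb G
\]
in law in $\bH$, where $\mathbb G$ is centered Gaussian with covariance $\Cov(\psi)$. Moreover, $n\,\bE\,d_\gamma(\An,\cA)^2\to\bE\|\mathbb G\|_\bH^2$.
\end{enumerate}
\end{theorem}

The operators may be multivalued and unbounded, and need not be subdifferentials. Their domains may be random and may have empty interior.

The linearization in $\bH$ does not depend on independence, nor on the rate $\sqrt n$. For $e\in\bH$, let $DJ\,e$ be the function $x\mapsto DJ(x)e(x)$. This defines a linear contraction of $\bH$.

\begin{theorem}[Transfer principle]
\label{th:transfer}
Let $(\xi_k)$ be possibly dependent random variables with law $\mu$, and assume (M). Let $\eps:\Xi\to\bH$ be measurable, with $J_{A(s)}(x+\eps(s)(x))=J(x)$ for $\mu\otimes\gamma$-a.e.\ $(s,x)$. Let $a_n\to\infty$ and $Z_n\eqdef a_n\mun(\eps)$. Then
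\[
\big\|a_n(J_n-J)+DJ\,Z_n\big\|_\bH\longrightarrow0
\]
in probability if $(Z_n)$ is tight in $\bH$, and a.s.\ if $(Z_n)$ is a.s.\ relatively compact in $\bH$.
\end{theorem}

Any limit in law of $Z_n$ thus passes to the operators, for instance a Gaussian limit under a mixing condition, or a stable limit. We also get the rate in Salim's strong law.

\begin{corollary}[Law of the iterated logarithm]
\label{cor:lil}
Under the assumptions of Theorem~\ref{th}(ii), let $\kappa$ be the operator norm of $\Cov(\psi)$. Then, a.s.,
\[
\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\;d_\gamma(\An,\cA)=\sqrt\kappa.
\]
\end{corollary}

We now examine the assumptions and the form of the conclusion. If $\Xi=H$ and $A(s,y)=\{s\}$, Theorem~\ref{th} is the classical central limit theorem in $H$, for which a finite variance is necessary. In finite dimension, necessity holds much more widely.

\begin{proposition}
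\label{prop:nec}
Let $H=\bR^d$ and assume (M). For a.e.\ $x$ such that $DJ(x)$ is invertible and $(\sqrt n(J_n(x)-J(x)))_n$ is tight, we have $\sigma(x)<\infty$.
\end{proposition}

\begin{proof}
Let $K_m$ be the set of $x$ such that $\bP(\sqrt n\|J_n(x)-J(x)\|>m)\leq1/(4d)$ for all $n$. It is enough to consider a density point $x$ of some $K_m$ at which $D=DJ(x)$ is invertible. Let $\eps$ be a noise at $x$, $Z_n\eqdef\sqrt n\mun(\eps)$ and $c\eqdef2(m+1)\sqrt d$.

For each of the $2d$ signed basis vectors $v$, choose $x_n^v\in K_m$ with $\sqrt n(x_n^v-x)\to cD^{-1}v$. For large $n$, with probability at least $1/2$, all the vectors $u_v\eqdef\sqrt n(J_n(x_n^v)-J(x))$ satisfy $\|u_v-cv\|\leq m+1$. Since $J(x)=J_n(x+\mun(\eps))$, inequality~\eqref{eq:firm} gives on this event
\[
\ps{u_v,Z_n}\leq\ps{u_v,\sqrt n(x_n^v-x)}\leq C,
\]
where $C$ is a constant. Choosing $v$ with $\ps{v,Z_n}\geq\|Z_n\|/\sqrt d$, we get $\|Z_n\|\leq C$. If a coordinate of $\eps$ had infinite variance, the probability of this last event would tend to zero~\cite{esseen}.
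\end{proof}

Exceptional points do occur. Let $H=\bR$, let $\mu$ be the standard normal law and $A(s)=N_{[0,\infty)}+s$, where $N$ denotes the normal cone. Then $J_n(x)=(x-\frac1n\sum_k\xi_k)_+$, and the limit at $x=0$ is the positive part of a Gaussian variable. The limit field has a jump at $0$, so convergence in $\bH$ cannot be replaced by locally uniform convergence.

In this example $J$ is not differentiable at the exceptional point. In infinite dimension, a point can be exceptional even though $J$ is differentiable there.

\begin{proposition}
\label{prop:ce}
There is a model satisfying (L), with $R=0$ and $L=3$, such that $F(y)$ is a continuous quadratic form plus $O(\|y\|^3)$ near $0$ and $J$ is Fr\'echet differentiable at $0$, but no subsequence of $\sqrt n(J_n(0)-J(0))$ converges in law in $H$.
\end{proposition}

\begin{proof}
Let $H$ be the space of pairs $y=(r,w)$, where $r\in\bR$ and $w=(w_{j,i})_{j\geq1,\,1\leq i\leq32^j}$ is square summable. Under $\mu$, the entries of $s=(\zeta,i_1,i_2,\ldots)$ are independent, $\zeta$ is a uniform sign and $i_j$ is uniform in $\{1,\ldots,32^j\}$. Let $I_j\eqdef\{a\in\bR:2^{-j}\leq|a|\leq2^{1-j}\}$ and $f(s,y)\eqdef m(s,y)-\zeta r$, where
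\[
m(s,y)\eqdef\sup_{j\geq1}\,\max_{a\in I_j}\Big(ar-\frac{a^2}2+w_{j,i_j}\Big)=\frac{r^2}2+\sup_{j\geq1}\Big(w_{j,i_j}-\frac{\dist(r,I_j)^2}2\Big).
\]
The function $f(s,\cdot)$ is convex and $3$-Lipschitz. The $j$-th term of the first supremum tends to $0$, so $m\geq0$. Also $m(s,0)=0$, and hence $J(0)=0$.

\emph{The expected risk.} Let $\rho\eqdef\|y\|\leq1$. Then $\bE|w_{j,i_j}|\leq4^{-j}\rho$ and $\bE|w_{j,i_j}|^3\leq32^{-j}\rho^3$. Keeping one index $j$ with $r\in I_j$, or using $m\geq0$ if $r=0$, we get $F(y)\geq r^2/2-\rho^3$. For the upper bound, we bound the second supremum by the sum of the positive parts of its terms. The indices with $2^{-j}<2\rho$ contribute at most $6\rho^3$ in expectation. For the other indices, $\dist(r,I_j)^2/2\geq4^{-j}/8$, so the positive part is at most $64\cdot16^j|w_{j,i_j}|^3$. Altogether, $|F(y)-r^2/2|\leq70\rho^3$. By strong convexity of the proximal problem, $J(y)=(r/2,w)+O(\|y\|^{3/2})$.

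\emph{The empirical minimizer.} Write $m_k\eqdef m(\xi_k,\cdot)$, let $i_j^k$ be the entries of $\xi_k$, and let $\bar\zeta$ be the mean of the $n$ signs. The point $\hat y=(\hat r,\hat w)\eqdef J_n(0)$ minimizes
\[
\frac12\|y\|^2-\bar\zeta r+\frac1n\sum_{k=1}^nm_k(y).
\]
By~\eqref{eq:firm}, $\|\hat y\|\leq|\bar\zeta|$. All coordinates of $\hat w$ are nonpositive, because $m_k$ is nondecreasing in each of them. For $b>0$ and $|r|\leq b$, the supremum defining $m_k(r,\hat w)$ can therefore be restricted to $|a|\leq2b$. Optimality in $r$ then gives $|\hat r-\bar\zeta|\leq2|\hat r|$.

Call $j$ \emph{large} if $2^{-j}\leq4/\sqrt n$. Consider the event on which $1\leq\sqrt n|\bar\zeta|\leq2$ and, for every large $j$, the indices $i_j^1,\ldots,i_j^n$ are distinct. The second condition fails with probability $O(n^{-1/2})$, so the probability of this event has a positive limit. On it, $1/(9n)\leq\hat r^2\leq4/n$. We claim that for every $k$ there is a large $j$ with $|\hat w_{j,i_j^k}|\geq1/(36n)$.

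If $m_k(\hat y)<\hat r^2/4$, take $j$ with $\hat r\in I_j$. Then $\hat w_{j,i_j^k}<-\hat r^2/4$, as required. Otherwise the supremum defining $m_k(\hat y)$ is positive, hence attained, and every maximizer $(j,a)$ has $|\hat r|/4\leq|a|\leq2|\hat r|$. At most five indices $j$ attain it, and they are large. Lowering the corresponding coordinates $\hat w_{j,i_j^k}$ by a small $\eta>0$ lowers $m_k$ by $\eta$ and increases no other $m_l$. By optimality, the absolute values of these coordinates add up to at least $1/n$. This proves the claim.

On our event, the projection of $\sqrt n\,\hat y$ on the coordinates with large $j$ thus has norm at least $1/36$. These projections tend to zero uniformly on compact sets. Hence no subsequence of $\sqrt n\,\hat y$ is tight.
\end{proof}

\section{Proof of the main results}
\label{sec:proof}

We first show that the noise is continuous wherever the variance is.

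\begin{lemma}
\label{lem:noise}
Under (M), $\sigma$ is lower semicontinuous. If $x_k\to x$ and $\sigma(x_k)\to\sigma(x)<\infty$, then $\|\eps_{x_k}-\eps_x\|_2\to0$. In particular, $x\mapsto\eps_x$ is Borel on $\{\sigma<\infty\}$.
\end{lemma}

\begin{proof}
Let $x_k\to x$ with $\sigma(x_k)$ bounded. Along a subsequence, $\eps_{x_k}$ converges weakly in $L^2(\mu;H)$ to a centered function $\eps$. Set $u(s)\eqdef J_{A(s)}(x+\eps(s))$. By~\eqref{eq:firm} and~\eqref{eq:noise}, $u$ is square integrable and
\[
\|u-J(x_k)\|_2^2\leq\int\ps{u-J(x_k),\,x-x_k+\eps-\eps_{x_k}}\,d\mu\longrightarrow0.
\]
Hence $u=J(x)$ a.e., so $\eps$ is a noise at $x$ and $\sigma(x)\leq\|\eps\|_2\leq\liminf\sigma(x_k)$ along the subsequence. This proves lower semicontinuity. If $\sigma(x_k)\to\sigma(x)$, every weak cluster point has minimal norm and thus equals $\eps_x$. The norms converge, so the convergence is strong. Finally, we have shown that $\eps_x$ is a continuous function of $(x,\sigma(x))$, which is a Borel function of $x$.
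\end{proof}

The next lemma is the core of the argument. It does not use maximality, a point that will matter in Section~\ref{sec:erm}.

\begin{lemma}
\label{lem:crit}
Assume only that each $A(s)$ is monotone. Let $(y,\varphi)\in\Selec^2$, $x\eqdef y+\mu(\varphi)$ and $\eps\eqdef\varphi-\mu(\varphi)$. Let $V$ be a closed subspace containing $\eps(s)$ for a.e.\ $s$, and let $D:V\to H$ be a linear contraction. Assume that, for every $h$ in a dense subset $V_0$ of $V$, there is a deterministic sequence $(y_n,\varphi_n)\in\Selec^2$ such that
\begin{equation}
\label{eq:crit}
\sqrt n\big(y_n+\mu(\varphi_n)-x\big)\to h,\qquad\sqrt n(y_n-y)\to Dh,\qquad\|\varphi_n-\varphi\|_2\to0.
\end{equation}
If the random variables $\hat y_n$ satisfy $x\in\hat y_n+\An(\hat y_n)$ a.s., then
\[
n\,\bE\|\hat y_n-y+D\mun(\eps)\|^2\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Let $Z_n\eqdef\sqrt n\mun(\eps)$ and $E_n\eqdef\sqrt n(\hat y_n-y)+DZ_n$. Fix $h\in V_0$. Since $\mun(\varphi_n)\in\An(y_n)$ a.s., inequality~\eqref{eq:firm} gives
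\[
\sqrt n\|\hat y_n-y_n\|\leq\sqrt n\|y_n+\mun(\varphi_n)-x\|=\big\|\sqrt n(y_n+\mu(\varphi_n)-x)+Z_n+\Delta_n\big\|,
\]
where $\Delta_n\eqdef\sqrt n(\mun-\mu)(\varphi_n-\varphi)$. By independence, $\bE\|\Delta_n\|^2\leq\|\varphi_n-\varphi\|_2^2\to0$. Using~\eqref{eq:crit} and $\|D\|\leq1$, we obtain
\[
\|E_n\|\leq2\|h+Z_n\|+r_n(h),\qquad\text{with}\quad\bE\,r_n(h)^2\to0.
\]
For a nonempty finite set $S\subset V_0$, we may choose $h\in S$ after seeing the sample. Thus
\[
\|E_n\|\leq2\dist(-Z_n,S)+\sum_{h\in S}|r_n(h)|.
\]
By the central limit theorem in Hilbert spaces~\cite[Chap.~10]{lt}, $Z_n$ converges in law to a Gaussian vector $Z\in V$. Since $\bE\|Z_n\|^2=\bE\|Z\|^2$, the variables $\|Z_n\|^2$ are uniformly integrable. Therefore
\[
\limsup_{n\to\infty}\bE\|E_n\|^2\leq4\,\bE\dist(-Z,S)^2.
\]
The right-hand side tends to zero when $S$ increases to a countable dense subset of $V_0$.
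\end{proof}

Theorem~\ref{th:transfer} relies on a deterministic version of the same idea.

\begin{lemma}
\label{lem:det}
Let $T,T_n:H\to H$ be $1$-Lipschitz, let $t_n>0$ tend to $0$, and let $e_n\to e$ in $\bH$. If $T_n(x+t_ne_n(x))=T(x)$ for $\gamma$-a.e.\ $x$, then $(T_n-T)/t_n\to-DT\,e$ in $\bH$.
\end{lemma}

\begin{proof}
Let $\rho_n(x)\eqdef\|(T_n(x)-T(x))/t_n+DT(x)e(x)\|$ and $h\in H_\gamma$. For $\gamma$-a.e.\ $x$, the hypothesis holds at $x+t_nh$. It yields $\|T_n(x)-T(x+t_nh)\|\leq t_n\|h+e_n(x+t_nh)\|$, and so
\begin{equation}
\label{eq:det}
\rho_n(x)\leq\|h+e_n(x+t_nh)\|+\Big\|\frac{T(x+t_nh)-T(x)}{t_n}+DT(x)e(x)\Big\|.
\end{equation}
The translates of $\gamma$ by $t_nh$ tend to $\gamma$ in total variation. Approximating $e$ in measure by continuous functions, we deduce that $e_n(\cdot+t_nh)\to e$ in $\gamma$-measure. The right-hand side of~\eqref{eq:det} thus converges in measure to a function bounded by $2\|h+e\|$. For $\eta>0$ and a finite set $S\subset H_\gamma$, it follows that
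\[
\limsup_{n\to\infty}\gamma(\rho_n>3\eta)\leq\gamma\big(\dist(-e,S)>\eta\big).
\]
Since $H_\gamma$ is dense, $\rho_n\to0$ in measure. Taking $h=0$ in~\eqref{eq:det} gives $\rho_n\leq\|e_n\|+\|e\|$. Hence $(\rho_n^2)$ is uniformly integrable, and $\rho_n\to0$ in $L^2(\gamma)$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{th}}

Let $x$ be a point where $J$ is G\^ateaux differentiable and $\sigma(x)<\infty$. Suppose that, for every $h$ in a dense subset of $H$, there are real numbers $\tau_n$ with
\begin{equation}
\label{eq:tau}
\sqrt n\,\tau_n\to1\qquad\text{and}\qquad\sigma(x+\tau_nh)\to\sigma(x).
\end{equation}
For large $n$, set $x_n\eqdef x+\tau_nh$, $y_n\eqdef J(x_n)$ and $\varphi_n\eqdef x_n-y_n+\eps_{x_n}$. By Lemma~\ref{lem:noise}, condition~\eqref{eq:crit} holds with $V=H$, $D=DJ(x)$ and $\varphi=x-J(x)+\eps_x$. Lemma~\ref{lem:crit} then gives~\eqref{eq:lin}. If $\sigma$ is continuous at $x$, we can take $\tau_n=n^{-1/2}$.

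To complete the proof of (i), we check~\eqref{eq:tau} at a.e.\ point. By Lusin's theorem, $\{\sigma<\infty\}$ is, up to a $\gamma$-null set, a countable union of compact sets $K$ such that the restriction of $\sigma$ to $K$ is continuous. Fix such a $K$ and $h\in H_\gamma$. Let $N$ be the Borel set of $x\in K$ such that $0$ is not a density point of $\{\tau\in\bR:x+\tau h\in K\}$. By Lebesgue's density theorem, $\{\tau:x+\tau h\in N\}$ is null for every $x$. Fubini's theorem gives $\gamma(N-\tau h)=0$ for a.e.\ $\tau$. The translates of $\gamma$ along $h$ are equivalent, so $\gamma(N)=0$. For $x\in K\setminus N$, we can choose $\tau_n\sim n^{-1/2}$ with $x+\tau_nh\in K$, and~\eqref{eq:tau} follows. We conclude by letting $h$ range over a countable subset of $H_\gamma$ which is dense in $H$.

We turn to (ii). By Lemma~\ref{lem:noise}, $x\mapsto\eps_x$ belongs to $L^2(\gamma;L^2(\mu;H))$. We identify it with a centered element $\eps$ of $L^2(\mu;\bH)$, so that $\psi=-DJ\,\eps$. Averaging the inclusions~\eqref{eq:noise} gives
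\begin{equation}
\label{eq:exact}
J_n(x+\mun(\eps_x))=J(x)\quad\text{a.s.}
\end{equation}
Hence $\|J_n(x)-J(x)\|\leq\|\mun(\eps_x)\|$, which is the estimate used in~\cite{salim}. The left-hand side of~\eqref{eq:lin} is therefore at most $4\sigma^2(x)$. By (i) and dominated convergence,
\[
n\,\bE\|J_n-J-\mun(\psi)\|_\bH^2\longrightarrow0.
\]
The central limit theorem in $\bH$, applied to $\psi$, finishes the proof. \qed

\subsection{Proofs of Theorem~\ref{th:transfer} and Corollary~\ref{cor:lil}}

Let $K\subset\bH$ be compact and $t>0$. Let $\omega_K(t)$ be the supremum of $\|(T-J)/t+DJ\,e\|_\bH$ over all $e\in K$ and all $1$-Lipschitz maps $T$ with $T(x+te(x))=J(x)$ for $\gamma$-a.e.\ $x$ (an empty supremum being $0$). Lemma~\ref{lem:det} and compactness show that $\omega_K(t)\to0$ as $t\to0$.

The identity~\eqref{eq:exact} does not use independence. In the setting of Theorem~\ref{th:transfer}, it says that, a.s., $J_n(x+Z_n(x)/a_n)=J(x)$ for $\gamma$-a.e.\ $x$. Outside one null event, we thus have
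\[
\|a_n(J_n-J)+DJ\,Z_n\|_\bH\leq\omega_K(1/a_n)
\]
for every $n$ and every compact set $K$ containing $Z_n$. Both assertions of Theorem~\ref{th:transfer} follow.

For the corollary, take $a_n=\sqrt{n/(2\log\log n)}$. The law of the iterated logarithm for centered square integrable variables in a Hilbert space~\cite[Chap.~8]{lt} states that $(a_n\mun(\eps))$ is a.s.\ relatively compact and that $\limsup a_n\|\mun(\psi)\|_\bH=\sqrt\kappa$ a.s. It remains to apply Theorem~\ref{th:transfer}. \qed

\section{Application to empirical risk minimization}
\label{sec:erm}

Under (L), $J_n(x)$ minimizes $\overline{f_n}+R+\frac12\|\cdot-x\|^2$. Theorem~\ref{th} thus gives asymptotic normality after a generic linear perturbation of the objective. In a learning problem, the objective is prescribed and the distribution is unknown. We now keep the objective fixed and let the distribution be generic, in the spirit of prevalence~\cite{hsy}.

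Choose bounded measurable functions $g_1,g_2,\ldots$ on $\Xi$ with $\mu(g_j)=0$ and $\sum_j\|g_j\|_\infty\leq1/2$, whose span is dense in the centered functions of $L^2(\mu)$. Set
\[
\mu_\theta\eqdef\Big(1+\sum_{j\geq1}\theta_jg_j\Big)\mu,\qquad\theta\in\Theta\eqdef[-1,1]^\bN.
\]
Below, ``a.e.\ $\theta$'' refers to the product of uniform laws on $\Theta$. The $g_j$ can be rescaled, so the reweighting can be as small as we like. The set $\Selec^2$ and its topology do not depend on $\theta$. In Sections~\ref{sec:reg} to~\ref{sec:flow}, $\theta$ is fixed before sampling and the $\xi_k$ are i.i.d.\ with law $\mu_\theta$.

We use two facts about a Borel subset of a product of Polish spaces. Its projection is universally measurable, and it has a universally measurable selection~\cite[Theorems~18.1 and~21.10]{kechris}.

\subsection{Regularized empirical risk minimization}
\label{sec:reg}

\begin{theorem}
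\label{th:generic}
Let $x\in H$, and assume only that each $A(s)$ is monotone with closed graph. The following holds for a.e.\ $\theta$ such that $x=y+\mu_\theta(\varphi)$ for some $(y,\varphi)\in\Selec^2$. There is a centered $\psi\in L^2(\mu_\theta;H)$ such that all random variables $\hat y_n$ with $x\in\hat y_n+\An(\hat y_n)$ a.s.\ satisfy
\[
n\,\bE\|\hat y_n-y-\mun(\psi)\|^2\longrightarrow0.
\]
\end{theorem}

\begin{proof}
The triples $(\theta,y,\varphi)\in\Theta\times\Selec^2$ with $x=y+\mu_\theta(\varphi)$ form a closed set. Choose a measurable selection $\theta\mapsto(y_\theta,\varphi_\theta)$ on its projection. The point $y_\theta$ is unique by~\eqref{eq:firm}. By Lusin's theorem, it suffices to consider a compact set $K$ of parameters on which the selection is continuous. For a finitely supported sequence $a$, set
\[
M_\theta a\eqdef\sum_ja_j\,\mu(g_j\varphi_\theta).
\]
An \emph{$m$-slice} of $K$ is obtained by fixing all coordinates but the first $m$. If $\theta$ and $\theta'$ lie in the same slice, then
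\begin{equation}
\label{eq:shift}
y_{\theta'}+\mu_\theta(\varphi_{\theta'})=x-M_{\theta'}(\theta'-\theta).
\end{equation}
Applying~\eqref{eq:firm} to the mean operator under $\mu_\theta$, we get
\begin{equation}
\label{eq:lip}
\|y_{\theta'}-y_\theta\|\leq\|M_{\theta'}(\theta'-\theta)\|.
\end{equation}
Thus $\theta\mapsto y_\theta$ is Lipschitz on each $m$-slice. It extends to a Lipschitz map $\bR^m\to H$ by Kirszbraun's theorem, and the extension is differentiable a.e.~\cite[Chap.~6]{bl}. Hence a.e.\ point of an $m$-slice is a density point of the slice at which $y_\theta$ is differentiable relative to the slice. The set of such points of $K$ is measurable, being the projection of a Borel set of pairs (point, derivative). By Fubini's theorem, a.e.\ $\theta\in K$ has this property for every $m$.

Fix such a $\theta$. Derivatives at density points are unique, so they define a single linear map $D'$ on finitely supported sequences. Given $a\in\bR^m$, choose $\theta^n$ in the $m$-slice of $\theta$ with $\sqrt n(\theta^n-\theta)\to a$. By~\eqref{eq:shift} and continuity on $K$,
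\[
\sqrt n\big(y_{\theta^n}+\mu_\theta(\varphi_{\theta^n})-x\big)\to-M_\theta a,\qquad\sqrt n(y_{\theta^n}-y_\theta)\to D'a,\qquad\varphi_{\theta^n}\to\varphi_\theta.
\]
By~\eqref{eq:lip}, $\|D'a\|\leq\|M_\theta a\|$. Therefore $D(-M_\theta a)\eqdef D'a$ defines a linear contraction, which extends to the closure $V$ of the range of $M_\theta$.

If $v\perp V$, then $\ps{v,\varphi_\theta}$ is orthogonal to every $g_j$ in $L^2(\mu)$, so it is constant. Hence $\eps\eqdef\varphi_\theta-\mu_\theta(\varphi_\theta)$ takes its values in $V$ a.e. Lemma~\ref{lem:crit}, applied under $\mu_\theta$, gives the result with $\psi=-D\eps$.
\end{proof}

\begin{corollary}
\label{cor:erm}
Assume (L), let $\lambda>0$ and $F_\theta(y)\eqdef\mu_\theta(f(\cdot,y))$. Let $\hat y_n$ and $y_\theta$ be the respective minimizers of
\[
\overline{f_n}+R+\frac\lambda2\|\cdot\|^2\qquad\text{and}\qquad F_\theta+R+\frac\lambda2\|\cdot\|^2.
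\]
For a.e.\ $\theta$, $\sqrt n(\hat y_n-y_\theta)$ converges in law in $H$ to a centered Gaussian vector.
\end{corollary}

\begin{proof}
Condition (L) holds under every $\mu_\theta$. Apply Theorem~\ref{th:generic} to $A/\lambda$ and $x=0$.
\end{proof}

The corollary covers support vector machines with the hinge loss, and kernel quantile regression with an integrable response, for any bounded measurable kernel whose Hilbert space is separable. Arbitrary closed convex constraints can be included in $R$.

\subsection{Unregularized empirical risk minimization}

In finite dimension, the quadratic term can be dropped when the noise is nondegenerate.

\begin{theorem}
\label{th:unreg}
Let $H=\bR^d$, and let each $A(s)$ be monotone with closed graph. The following holds for a.e.\ $\theta$ such that some $(y,\varphi)\in\Selec^2$ has $\mu_\theta(\varphi)=0$ and a nonsingular covariance under $\mu_\theta$. The point $y$ is the only zero of the mean operator under $\mu_\theta$. Moreover, there is a centered $\psi\in L^2(\mu_\theta;\bR^d)$ such that
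\[
\sqrt n\big(\hat y_n-y-\mun(\psi)\big)\longrightarrow0\quad\text{in probability}
\]
for all random variables $\hat y_n$ which are zeros of $\An$ with probability tending to one.
\end{theorem}

For $A(s)=\partial f(s,\cdot)$ with $f(s,\cdot)$ finite and convex, the zeros of $\An$ are the empirical risk minimizers. They are therefore asymptotically normal for a.e.\ such $\theta$, with no assumption on the Hessian of the expected risk.

\begin{proof}
Choose a measurable selection $(y_\theta,\varphi_\theta)$ of pairs as in the statement, and define $M_\theta$ as above. We claim that for a.e.\ $\theta$ in the domain of the selection, there is a matrix $C$ with the following property. For every $b\in\mathbb Q^d$, some sequence $(y_n,\varphi_n)\in\Selec^2$ satisfies
\begin{equation}
\label{eq:C}
\sqrt n\,\mu_\theta(\varphi_n)\to b,\qquad\sqrt n(y_n-y_\theta)\to Cb,\qquad\|\varphi_n-\varphi_\theta\|_2\to0.
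\end{equation}

The covariance is nonsingular, so the end of the proof of Theorem~\ref{th:generic} shows that $M_\theta$ is onto. By Lusin's theorem and a countable decomposition, we may work on a compact set $K$ with two properties. First, the selection is continuous on $K$. Second, there are $d$ coordinates, say the first $d$, and an invertible matrix $M$ such that $\|(M_\theta-M)a\|\leq\frac12\|Ma\|$ for all $\theta\in K$ and $a\in\bR^d$. The pairs $(\theta,C)$ with the claimed property form a Borel set. By Fubini's theorem, it is enough to prove the claim on each $d$-slice $K'$, viewed as a subset of $\bR^d$.

For $\theta,\theta'\in K'$, we have $\mu_\theta(\varphi_{\theta'})=-M_{\theta'}(\theta'-\theta)$. Set $u\eqdef y_{\theta'}-y_\theta$ and $v\eqdef M(\theta'-\theta)$. Monotonicity gives $\ps{M_{\theta'}(\theta'-\theta),u}\leq0$, hence $\ps{u,v}\leq\frac12\|u\|\|v\|$. The map $p(\theta)\eqdef y_\theta-M\theta$ therefore satisfies
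\[
\|p(\theta')-p(\theta)\|^2=\|u-v\|^2\geq\tfrac12\|v\|^2.
\]
Its inverse extends to a Lipschitz map $Q:\bR^d\to\bR^d$. By the area formula~\cite[3.2.3]{federer}, $Q$ maps null sets, and the set where $DQ$ is singular, to null sets. So for a.e.\ $\theta\in K'$, the point $p(\theta)$ is a density point of $p(K')$ at which $Q$ has an invertible derivative $B$. Given $a\in\bR^d$, choose $\theta^n\in K'$ with $\sqrt n(p(\theta^n)-p(\theta))\to B^{-1}a$. Then $\sqrt n(\theta^n-\theta)\to a$, and
\[
\sqrt n(y_{\theta^n}-y_\theta)\to(B^{-1}+M)a,\qquad\sqrt n\,\mu_\theta(\varphi_{\theta^n})\to-M_\theta a.
\]
Since $M_\theta$ is invertible on $\bR^d$, the claim follows.

Fix $\theta$ satisfying~\eqref{eq:C}. If $y'$ is a zero of the mean operator, then $\ps{y_n-y',\mu_\theta(\varphi_n)}\geq0$. In the limit, $\ps{y_\theta-y',b}\geq0$ for every $b$, so $y'=y_\theta$.

Finally, let $Z_n\eqdef\sqrt n\mun(\varphi_\theta)$ and $E_n\eqdef\sqrt n(\hat y_n-y_\theta)+CZ_n$. For $b\in\mathbb Q^d$, the vector $v_n(b)\eqdef\sqrt n\mun(\varphi_n)$ equals $b+Z_n+o_\bP(1)$. When $0\in\An(\hat y_n)$, monotonicity gives $\ps{\hat y_n-y_n,v_n(b)}\leq0$. By~\eqref{eq:C}, this implies
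\[
\ps{E_n,v_n(b)}\leq\|v_n(b)\|\big(\|C\|\|v_n(b)\|+o_\bP(1)\big).
\]
Fix $\delta>0$, and let $b$ range over a finite $\delta/8$-net of a large ball. Since $(Z_n)$ is tight, with probability as close to one as we wish for large $n$, either $E_n=0$ or some $v_n(b)$ lies within $\delta/4$ of $\delta E_n/\|E_n\|$. On this event, $\|E_n\|\leq3\|C\|\delta+o_\bP(1)$. Hence $E_n\to0$ in probability, and we take $\psi=-C\varphi_\theta$.
\end{proof}

\subsection{Subgradient flows}
\label{sec:flow}

Another way to regularize is to run a descent method for a finite time. Assume (L), and fix $T>0$ and $x_0\in\dom(R)$. The inclusions
\[
-\dot u_n\in\partial(\overline{f_n}+R)(u_n),\qquad-\dot u_\theta\in\partial(F_\theta+R)(u_\theta),\qquad u_n(0)=u_\theta(0)=x_0,
\]
have unique solutions in $W^{1,2}(0,T;H)$~\cite[Theorem~3.6]{brezis}. The proof below uses operators which are not subdifferentials and which act on an infinite dimensional space, even if $H=\bR$.

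\begin{corollary}
\label{cor:flow}
For a.e.\ $\theta$, the pair $\sqrt n\,(u_n-u_\theta,\ u_n(T)-u_\theta(T))$ converges in law in $L^2(0,T;H)\times H$ to a centered Gaussian vector.
\end{corollary}

\begin{proof}
Endow $L^2(0,T;H)\times H$ with the equivalent Hilbert norm given by
\[
\|(u,b)\|^2\eqdef\int_0^Te^{-2\tau}\|u(\tau)\|^2d\tau+\tfrac12e^{-2T}\|b\|^2.
\]
Let $\mathbf B(s)$ be the operator whose graph consists of the pairs $((u,u(T)),(\dot u+v,0))$, where $u\in W^{1,2}$, $u(0)=x_0$, $v\in L^2$, and $v(\tau)\in A(s,u(\tau))$ for a.e.\ $\tau$. If $\delta\in W^{1,2}$ and $\delta(0)=0$, integration by parts gives
\[
\int_0^Te^{-2\tau}\ps{\dot\delta,\delta}\,d\tau=\|(\delta,\delta(T))\|^2.
\]
Hence $\mathbf B(s)-I$ is monotone, and so is its graph closure $\mathbf A(s)$.

Let $u=u_\theta$, $\mathbf u\eqdef(u,u(T))$ and $x(\tau)\eqdef u(\tau)-\dot u(\tau)$. Under $\mu_\theta$, we have $J(x(\tau))=u(\tau)$ for a.e.\ $\tau$. The variance is bounded, so Lemma~\ref{lem:noise} shows that $\eps(s)(\tau)\eqdef\eps_{x(\tau)}(s)$ defines a centered element of $L^2(\mu_\theta;L^2(0,T;H))$. By~\eqref{eq:noise} and Fubini's theorem, $(\eps(s),0)\in\mathbf B(s)(\mathbf u)$ for a.e.\ $s$. Thus $\varphi\eqdef(\eps,0)-\mathbf u$ is a square integrable selection of $\mathbf A(\cdot,\mathbf u)$, and $\mathbf u+\mu_\theta(\varphi)=0$.

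The same construction under the empirical measure shows that $\mathbf u_n\eqdef(u_n,u_n(T))$ solves $0\in\mathbf u_n+\overline{\mathbf A_n}(\mathbf u_n)$. It is measurable by the exponential formula for the semigroup~\cite[Chap.~IV]{brezis}. Theorem~\ref{th:generic} applies to $\mathbf A$ at the point $0$.
\end{proof}

\subsection{Arbitrary distributions}

We return to a fixed law $\mu$ and a fixed point $x$, with no genericity. By Proposition~\ref{prop:ce}, $U_n\eqdef\sqrt n(J_n(x)-J(x))$ need not be tight. We therefore consider its finite dimensional marginals $(\ps{U_n,e_1},\ldots,\ps{U_n,e_m})$, where $e_1,\ldots,e_m\in H$. Under (L), their limits are still driven by a single Gaussian vector. Let $\mathcal Q$ be the set of $q\in\Gamma_0(H)$ with $q\geq q(0)=0$.

\begin{theorem}
\label{th:every}
Assume (L) and let $x\in H$. There is a centered Gaussian vector $Z$ in $H$ with the following property. Every subsequence of $(U_n)$ has a further subsequence whose finite dimensional marginals converge in law to those of $\prox_q(Z)$, for some deterministic $q\in\mathcal Q$.

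Conversely, let $Z$ be a centered Gaussian vector and $q\in\mathcal Q$. There is a model satisfying (L) in which, for $x=0$, a subsequence of $(U_n)$ converges in law to $\prox_q(Z)$.
\end{theorem}

\begin{proof}
Let $y\eqdef J(x)$ and write $x-y=\mu(\varphi)+z$, with $\varphi(s)\in\partial f(s,y)$ and $z\in\partial R(y)$. Let $t\eqdef n^{-1/2}$ and $L_k\eqdef L(\xi_k)$. The vectors $Z_n\eqdef\sqrt n(\mu-\mun)(\varphi)$ converge in law to a Gaussian vector $Z$. Define functions in $\mathcal Q$ by
\begin{align*}
b_0(u)&\eqdef n\big(R(y+tu)-R(y)-t\ps{z,u}\big),\\
b_k(u)&\eqdef f(\xi_k,y+tu)-f(\xi_k,y)-t\ps{\varphi(\xi_k),u},\qquad1\leq k\leq n,
\end{align*}
and let $B_n\eqdef\sum_{k=0}^nb_k$. For $k\geq1$, $b_k$ is $2tL_k$-Lipschitz. Substituting $y+tu$ in the proximal problem gives $U_n=\prox_{B_n}(Z_n)$. Moreover, $\prox_{B_n}=\nabla W_n$, where
\[
W_n(h)\eqdef\max_u\Big(\ps{h,u}-\tfrac12\|u\|^2-B_n(u)\Big)\in\big[0,\tfrac12\|h\|^2\big].
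\]

\emph{Concentration of $W_n(h)$.} We use a leave-one-out stability argument, as in~\cite{be}. Let $\hat u$ be the maximizer. Let $W_n(h)+\Delta_k$ and $u^k$ be the maximum and the maximizer when $b_k$ is removed, for $k\geq1$. Then $\|u^k\|\leq\|h\|$, $\|u^k-\hat u\|\leq2tL_k$ and
\[
0\leq\Delta_k\leq b_k(u^k)\leq b_k(\hat u)+4t^2L_k^2.
\]
Since $W_n(h)\geq0$, we have $B_n(\hat u)\leq\frac12\|h\|^2$. Consequently,
\[
\sum_{k=1}^n\Delta_k\leq\tfrac12\|h\|^2+4\mun(L^2),\qquad\max_{k\leq n}\Delta_k\leq\min\Big(\tfrac12\|h\|^2,\ 2\|h\|\,t\max_{k\leq n}L_k\Big).
\]
The first bound is uniformly integrable. The second is bounded and tends to zero in probability, because $L\in L^2(\mu)$. The Efron--Stein inequality~\cite[Theorem~3.1]{blm} gives
\[
\Var W_n(h)\leq\bE\sum_{k=1}^n\Delta_k^2\longrightarrow0.
\]

\emph{Passage to the limit.} The functions $\bE W_n$ are equi-Lipschitz on bounded sets. Along a further subsequence, they converge pointwise to a continuous function $w$. Both $w$ and $\frac12\|\cdot\|^2-w$ are convex and nonnegative, so $\nabla w=\prox_q$ for some $q\in\mathcal Q$. For a unit vector $e$ and $\eta>0$, each $W\in\{W_n,w\}$ satisfies
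\[
0\leq\frac{W(h+\eta e)-W(h)}\eta-\ps{\nabla W(h),e}\leq\frac\eta2.
\]
Since $W_n\to w$ pointwise in probability, we get $\ps{\prox_{B_n}(h)-\prox_q(h),e}\to0$ in probability. These functions of $h$ are $2$-Lipschitz, so the convergence is uniform on compact sets. As $(Z_n)$ is tight, $\ps{U_n-\prox_q(Z_n),e}\to0$ in probability. This proves the first part.

\emph{The converse.} Let $\mu$ be the law of $Z$ on $\Xi=H$, and $f(s,y)\eqdef-\ps{s,y}$. For $R\in\mathcal Q$ and $x=0$, $U_n$ has the law of $\prox_{R_t}(Z)$, where $R_t\eqdef t^{-2}R(t\,\cdot)$. Set
\[
q_j(u)\eqdef\sup_{\|v\|\leq j}\Big(\ps{u,v}-q^*(v)-\frac{\|v\|}j\Big),\qquad t_j\eqdef(j!)^{-3},\qquad R\eqdef\sum_{i\geq1}t_i^2\,q_i(\cdot/t_i).
\]
The function $q_j$ is nonnegative, $j$-Lipschitz, and vanishes on the ball of radius $1/j$. For $\|h\|\leq j$, the constraint $\|v\|\leq j$ does not affect $\prox_{q_j^*}(h)$. Moreau's identity $\prox_q+\prox_{q^*}=I$ then gives $\|\prox_{q_j}(h)-\prox_q(h)\|\leq1/j$.

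In the series for $R_{t_j}$, the term $i=j$ is $q_j$. The terms $i<j$ vanish on the ball of radius $j$, and the sum of the terms $i>j$ is $1/j$-Lipschitz. Hence $\|\prox_{R_{t_j}}(h)-\prox_q(h)\|\leq2/j$ for $\|h\|\leq j$. The convergence holds along $n=(j!)^6$.
\end{proof}

\section{Conclusion}
\label{sec:ccl}

Under the hypotheses of the strong law and a finite variance, the Gaussian distribution governs the fluctuations of random monotone operators at almost every point, in any separable Hilbert space. Three questions remain open. We do not know whether Proposition~\ref{prop:nec} extends to infinite dimension. Theorem~\ref{th:every} uses a convex potential, so the limit laws at exceptional points of general monotone operators are still to be described. Finally, one would like a central limit theorem of similar generality for the iterates of the stochastic splitting algorithms of~\cite{bh16}.

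\end{document}
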